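# Exact continuous approximation of affine sparsity constraints of arbitrary sign

Claude

*Autonomous unpublished manuscript*

**Abstract** An affine sparsity constraint (ASC) is a linear inequality in the indicators of the nonzero entries of a vector. Dong, Ahn and Pang replaced these indicators by continuous surrogates. For constraint matrices without mixed-sign columns, they gave a conditional test for a limit of B(ouligand)-stationary points to be B-stationary. We treat arbitrary matrices and dispense with both the test and its assumption on the binding constraints. Our surrogates are restricted to a suitable polytope, and their widths tend to zero at different rates. Under a regularity condition on the objective, every limit of B-stationary points is B-stationary. Moreover, the approximating points are eventually feasible and B-stationary for the original problem. The condition holds generically, and no approximation scheme can do without some condition on the objective. For a strictly convex objective with Lipschitz gradient, the two problems have the same B-stationary points below an explicit threshold, and we characterize the polytopes with this exactness property. Such a polytope exists for every ASC system. It can be chosen of polynomial size under the rounding assumption previously used for set convergence.

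**Keywords** Sparsity systems · Exact approximation · B-stationary points · Lift-and-project

**Mathematics Subject Classification** 90C26 · 90C46 · 90C57

## 1 Introduction

Variable selection is often subject to logical rules. A regression model may have a budget on its main effects, for instance, and admit an interaction only when both of its main effects are present [3]. Dong, Ahn and Pang [11] expressed such rules as systems of affine sparsity constraints,

$$A\|\beta\|_0\le b,$$

where $\|\beta\|_0\in\{0,1\}^n$ records the nonzero entries of $\beta$. They proposed to replace each indicator by a continuous surrogate that equals one outside a short interval. The resulting problems are nonconvex, so a central question is what happens to their stationary points as the intervals shrink.

Theorem 2 of [11] gives a partial answer. It assumes that no column of $A$ has entries of both signs, that the tangent cones of the approximated sets equal their linearizations, and that constraints binding infinitely often along the sequence also bind at the limit. It concludes that the limit is B-stationary if and only if certain partial derivatives vanish there. Mixed-sign columns, which occur in the regression model above, are left open. In addition, Example 5 of [11] shows that the limit can be nonstationary for a single cardinality constraint and a strongly convex quadratic objective.

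This paper gives an approximation that avoids these failures for every pair $(A,b)$. The vector of surrogates is required to lie in a polytope with a property that we call tightness, and the widths of the surrogates are placed on separate scales.

Our main result, Theorem 1, shows that limits of B-stationary points are then B-stationary, and that the approximating points eventually solve the original stationarity problem. None of the three assumptions above is used, and no test remains to be passed. We need instead a regularity condition on the objective. It holds for strictly convex functions with Lipschitz gradient, and for almost every linear perturbation of any function with locally Lipschitz gradient. Theorem 2 gives an explicit exactness threshold for convex objectives and shows that tightness is necessary for exactness. When $A$ is a 0–1 matrix and $b$ is integral, the approximation can be taken to be that of [11] with unequal widths. In general it has to be different, as we show by example.

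Exactness of capped-$\ell_1$ surrogates is known when the $\ell_0$-function is in the objective [2,13]. Cardinality constraints have been treated by piecewise linear surrogates [19], by complementarity regularization [5], and by trimmed $\ell_1$ penalties that are exact at stationary points [17]. Birgin and Martínez [4] reach B-stationary points under disjoint cardinality constraints by exchanging variables, without surrogates. These results do not cover general ASC systems, whose integer and complementarity representations are studied in [10]. In the broader setting of Heaviside constraints, Cui, Liu and Pang [8] show that limits of B-stationary points of continuous approximations are pseudo-stationary, which is a weaker property. Zheng, Liu, Wang and Pang [18] allow mixed signs, using a discontinuous approximation and integer programming; their equivalence of local solutions assumes a local sign-invariance condition.

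Our construction borrows two classical devices. The separation of scales is a form of lexicographic perturbation [6]. The polynomial-size polytope is a variant of one round of lift-and-project [1]. The ability of lift-and-project to exclude inconsistent partial assignments was studied by Davarnia and Hooker [9].

Section 2 reviews stationarity and isolates three obstructions to convergence. Section 3 constructs tight polytopes, and Sect. 4 introduces the approximation and establishes set convergence. Section 5 derives an inequality satisfied at stationary points, from which the theorems of Sect. 6 follow.

**Notation** For $S\subseteq\{1,\dots,n\}$, $\chi^S$ is the incidence vector of $S$, $\mathbb R^S$ is the subspace of vectors supported in $S$, and $x_S$ and $\nabla_S f$ are subvectors. We write $e_j$ for a coordinate vector, $\mathbf 1$ for a vector of ones, and $\|\cdot\|$ for the Euclidean norm. The entrywise positive and negative parts of $A$ are $A^\pm\ge0$. Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable. A point $x$ of a closed set $X$ is *B-stationary on $X$* if $\nabla f(x)^\top v\ge0$ for every $v$ in the Bouligand tangent cone of $X$ at $x$.

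## 2 ASC systems: stationarity and preliminary examples

Fix $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Put

$$P=\{z\in[0,1]^n\mid Az\le b\},\qquad Z=P\cap\{0,1\}^n,$$

and assume $Z\ne\emptyset$. Let $\Delta$ be the family of sets $S$ such that $\chi^S\le z$ for some $z\in Z$. By [11, Proposition 4], the closure of the solution set of the ASC system is

$$C=\bigcup_{S\in\Delta}\mathbb R^S .$$

As in [11], the problem of interest is to minimize $f$ on $C$. For $S\in\Delta$, define

$$N(S)=\{j\mid S\cup\{j\}\in\Delta\}\supseteq S .$$

If $S\subseteq T\in\Delta$, then $N(T)\subseteq N(S)$.

Near a point $\beta\in C$ with support $S$, the set $C$ coincides with the union of the subspaces $\mathbb R^T$ with $S\subseteq T\in\Delta$. This union is therefore the tangent cone, and we recover [11, Lemma 1]:

$$\beta\text{ is B-stationary on }C\iff\nabla_{N(S)}f(\beta)=0. \tag{1}$$

We call $\beta$ *M-stationary* if it has the weaker property that $\nabla_Ff(\beta)=0$ for some maximal member $F$ of $\Delta$ containing $S$.

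The approximation studied in [11] is

$$A^+p^+(\beta)\le b+A^-p^-(\beta),\qquad p^\pm(\beta)=\big(p_j^\pm(\beta_j)\big)_{j=1}^n. \tag{2}$$

Each $p_j^\pm:\mathbb R\to[0,1]$ is continuous, even, nondecreasing on $[0,\infty)$, and equal to one for $|t|\ge\delta_j^\pm$. Its value at the origin tends to zero with the *width* $\delta_j^\pm$. We first observe that the test in [11, Theorem 2] extends to every matrix.

**Proposition 1** *Let $\beta^k$ be B-stationary on the solution set of (2), with widths tending to zero. Suppose that $\beta^k\to\bar\beta\in C$, and let $S=\operatorname{supp}(\bar\beta)$. Let $I$ consist of the rows that bind at $\beta^k$ for infinitely many $k$. Then $\bar\beta$ is B-stationary on $C$ if and only if $\partial_jf(\bar\beta)=0$ for all $j\in N(S)\setminus S$ such that $A_{ij}\ne0$ for some $i\in I$.*

*Proof* Let $k$ be large, so that only rows in $I$ can bind. If $j\in S$, a small change in $\beta_j^k$ changes no surrogate. If $A_{ij}=0$ for all $i\in I$, such a change affects only slack rows. In both cases $\pm e_j$ are feasible directions, so $\partial_jf(\beta^k)=0$. Now pass to the limit and use (1). □

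If the rows in $I$ bind at $\bar\beta$ in the ASC system, this gives the conclusion of [11, Theorem 2] without its sign and tangent cone assumptions. The remaining difficulty is that the test can fail. The following examples show three separate causes.

*Example 1 (negative entries)* Consider $|\beta_1|_0\le|\beta_2|_0$ and $f(\beta)=\frac12\|\beta-(1,1)\|^2$. Here $C=\mathbb R^2$. Take any surrogates in (2) with small widths, and let $t>0$ be the least positive number with $p_2^-(t)=1$. Near $(1,-t)$, system (2) reads $\beta_2\le-t$. Thus $(1,-t)$ is a strict local minimizer, but its limit $(1,0)$ is not stationary. No choice of surrogates in (2) prevents this. □

*Example 2 (equal widths; [11, Example 5])* Keep the same objective and impose $|\beta_1|_0+|\beta_2|_0\le1$. With the capped-$\ell_1$ surrogate $\min(|t|/\tau,1)$ in both coordinates, $(\tau/2,\tau/2)$ is B-stationary. Its limit, the origin, is not. □

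*Example 3 (fractional capacity)* Consider

$$2|\beta_1|_0+|\beta_2|_0+2|\beta_3|_0\le3,\qquad |\beta_1|_0+2|\beta_2|_0+2|\beta_4|_0\le3,$$

with capped-$\ell_1$ surrogates of widths $\delta_j<1$. Suppose that $\delta_1\ge\delta_2$, and let $f(\beta)=\frac12\|\beta-(4,1,1,0)\|^2$. Near $(\delta_1/2,0,1,0)$, system (2) reduces to

$$2|\beta_1|/\delta_1+|\beta_2|/\delta_2\le1.$$

This point is a local minimizer, with multiplier $(2-\delta_1/4)\delta_1\ge\delta_2$. Its limit $e_3$ violates (1), because $2\in N(\{3\})$. The case $\delta_2\ge\delta_1$ is symmetric. Hence unequal widths alone are insufficient, even when $A\ge0$. □

## 3 Relaxations and tightness

A polytope $Q\subseteq[0,1]^n$ is a *relaxation* of the ASC system if

- $0\le u\le z$ and $z\in Q$ imply $u\in Q$; and
- $\chi^S\in Q$ if and only if $S\in\Delta$.

The face $Q_T=\{z\in Q\mid z_T=\mathbf 1\}$ is then nonempty exactly when $T\in\Delta$. We call the relaxation *tight* if

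$$Q_T\subseteq\mathbb R^{N(T)}\quad\text{for all }T\in\Delta. \tag{3}$$

In words, a variable that cannot be added to $T$ cannot be added fractionally either. Downward closure addresses the obstruction in Example 1, and (3) addresses the one in Example 3. We shall use the constant

$$\gamma=\min\{1-v_j\mid v\text{ is a vertex of }Q,\ v_j<1\}\in(0,1].$$

The set convergence theorem of [11] rests on the following condition.

**Assumption A** If $z\in P$ and $z_S=\mathbf 1$, then $S\in\Delta$.

This holds when no column of $A$ has mixed signs, and when $P$ is integral [11, Sect. 3.2]. It also holds for any system of implications $|\beta_i|_0\le|\beta_j|_0$ combined with rows having nonnegative coefficients, since rounding down preserves all these inequalities. Strong hierarchies with budgets are therefore included.

**Proposition 2** *Each of the following is a tight relaxation.*

(a) *For arbitrary $(A,b)$, the polytope $\operatorname{conv}\{\chi^S\mid S\in\Delta\}$.*

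(b) *For a 0–1 matrix $A$ and an integral vector $b$, the polytope $P$.*

(c) *Under Assumption A, the set $Q^*$ of all $z\in[0,1]^n$ for which there are $y^1,\dots,y^n\in\mathbb R^n$ satisfying*

$$0\le y^j\le z_j\mathbf 1,\quad y^j_j=z_j,\quad Ay^j\le z_jb,\quad z\le y^j+(1-z_j)\mathbf 1\qquad(j=1,\dots,n). \tag{4}$$

*Proof* (a) This polytope is the convex hull of the boxes $[0,\chi^S]$ with $S\in\Delta$. It is therefore preserved when coordinates are multiplied by factors in $[0,1]$. Its binary points are extreme points of the cube, so they are among its generators. If a convex combination of generators belongs to $Q_T$, then every $\chi^S$ with positive weight has $T\subseteq S$, and hence $S\subseteq N(T)$.

(b) Since $A\ge0$, $P$ is a relaxation. Suppose that $z\in P$, $z_T=\mathbf 1$, and $z_j>0$ for some $j\notin T$. Then $A\chi^T+z_jAe_j\le b$. Every row with $A_{ij}=1$ thus has positive integral slack at $\chi^T$. Consequently $\chi^{T\cup\{j\}}\in Z$.

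(c) The set $Q^*$ is a projection of a polytope. Let $(z,y)$ satisfy (4), and let $u_j=s_jz_j$ with $s_j\in[0,1]$. The vectors $s_jy^j$ satisfy the first three conditions for $u$. They also satisfy the fourth, because

$$s_jy^j+(1-u_j)\mathbf 1=\mathbf 1-s_j(z_j\mathbf 1-y^j)\ge\mathbf 1-(z_j\mathbf 1-y^j)\ge z\ge u.$$

Thus $Q^*$ is downward closed. If $\chi^S\le\bar z\in Z$, then $\chi^S\in Q^*$: take $y^j=\bar z$ for $j\in S$ and $y^j=0$ otherwise.

Finally, suppose that $z\in Q^*$, $z_T=\mathbf 1$ and $z_j>0$. The first and fourth conditions give $y_l^j=z_j$ for $l\in T$. Hence $y^j/z_j$ is a point of $P$ that equals one on $T\cup\{j\}$, and Assumption A yields $T\cup\{j\}\in\Delta$. This proves (3). Taking $j\in T$ also shows that $\chi^T\in Q^*$ implies $T\in\Delta$ when $T\neq\emptyset$, and $\emptyset\in\Delta$ because $Z\ne\emptyset$. □

*Remark 1* System (4) has $n+n^2$ variables and $O(n(m+n))$ constraints. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time construction gives a linear description of a relaxation for every rational $(A,b)$, even with auxiliary variables. Indeed, given a formula in conjunctive normal form, introduce a variable $z_1$ and require the sum of the literals in each clause to be at least $z_1$. Then $0\in Z$, and $e_1$ belongs to a relaxation exactly when the formula is satisfiable. □

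## 4 Continuous approximation and set convergence

### 4.1 Surrogates and graded widths

Fix $\kappa\ge1$. For a vector $\delta>0$ of widths, let

$$\rho_j(t)=\theta_j\big(\min(|t|,\delta_j)\big),$$

where $\theta_j:[0,\delta_j]\to[0,1]$ is a continuously differentiable bijection with

$$\frac1{\kappa\delta_j}\le\theta_j'(t)\le\frac{\kappa}{\delta_j}. \tag{5}$$

The capped-$\ell_1$ function satisfies (5) with $\kappa=1$. The truncated transformed $\ell_1$ and truncated logarithmic functions of [11] correspond to

$$\theta_j(t)=\frac{(a+\delta_j)t}{\delta_j(a+t)}\qquad\text{and}\qquad\theta_j(t)=\frac{\log(1+t/a)}{\log(1+\delta_j/a)},$$

with $a>0$. For $\delta_j\le1$, both satisfy (5) with $\kappa=1+1/a$.

Given a relaxation $Q$, our approximated feasible set is

$$C_\delta=\{\beta\mid\rho(\beta)\in Q\},\qquad\rho(\beta)=(\rho_j(\beta_j))_{j=1}^n. \tag{6}$$

When $A\ge0$ and $Q=P$, this is (2). The *saturated set* of $\beta$ is $T(\beta)=\{j\mid|\beta_j|\ge\delta_j\}$.

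For $0<\eta\le\frac12$, we say that $\delta$ is *$\eta$-graded* if $\delta_1\le\eta$ and $\delta_{j+1}\le\eta\delta_j$ for $j<n$. An example is $\delta_j=\eta^j$; the variables may be numbered in any order. Graded widths satisfy

$$\sum_l\delta_l\le2\eta,\qquad\sum_{l\ge j}\delta_l\le2\delta_j,\qquad\sum_{l>j}\delta_l\le2\eta\delta_j. \tag{7}$$

### 4.2 Convergence of the feasible sets

The sets (6) converge for every relaxation and every choice of vanishing widths. We also record that separating the two families of widths in (2) removes Assumption A from the set convergence result [11, Theorem 1] for ASC systems.

**Proposition 3** (a) *For every relaxation, $C\subseteq C_\delta\subseteq C+\prod_j[-\delta_j,\delta_j]$.*

(b) *Let $\sigma\ge0$ be so small that every binary $z$ with $Az\le b+\sigma A^-\mathbf 1$ belongs to $Z$. Suppose that $p_j^\pm(0)=0$ and $p_j^-(\delta_j^+)\le\sigma$ for all $j$. Then the Pompeiu–Hausdorff distance, in the maximum norm, between $C$ and the solution set of (2) is at most $\bar\delta=\max_{j,\pm}\delta_j^\pm$.*

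*Proof* (a) If $\beta\in\mathbb R^S$ with $S\in\Delta$, then $\rho(\beta)\le\chi^S$, so $\beta\in C_\delta$. If $\beta\in C_\delta$, then $T(\beta)\in\Delta$, and setting the unsaturated entries to zero gives a point of $C$.

(b) Let $\beta$ satisfy (2), and let $z$ be the incidence vector of $\{j\mid|\beta_j|\ge\delta_j^+\}$. Then $z\le p^+(\beta)$ and $p^-(\beta)\le z+\sigma\mathbf 1$. Hence $Az\le b+\sigma A^-\mathbf 1$, so $z\in Z$. Setting the entries outside $\operatorname{supp}(z)$ to zero moves $\beta$ into $C$ by at most $\bar\delta$.

Conversely, let $\beta\in C$ and choose $z\in Z$ with $\|\beta\|_0\le z$. Whenever $z_j=1$ and $|\beta_j|<\bar\delta$, move $\beta_j$ to a nearest point of $\{\pm\bar\delta\}$. At the resulting point $p^+=p^-=z$, so (2) holds. □

Since there are finitely many binary vectors, some $\sigma>0$ is always admissible. For capped-$\ell_1$ functions, it then suffices to take $\delta_j^+\le\sigma\delta_j^-$.

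## 5 Tangent properties of the approximated sets

We do not need a formula for the whole tangent cone of $C_\delta$. Segments in a face of $Q$ pull back to feasible curves, and these curves provide enough tangent vectors. This is why no constraint qualification appears.

**Proposition 4** *Let $Q$ be tight and let $\beta$ be B-stationary on $C_\delta$. Put $T=T(\beta)$, $z=\rho(\beta)$ and $g=\nabla f(\beta)$. Then:*

(a) *$T\in\Delta$ and $\beta\in\mathbb R^{N(T)}$.*

(b) *$g_T=0$, and $g_j\beta_j\le0$ for all $j$.*

(c) *The vector $z$ maximizes $w^\top u$ over $u\in Q_T$, where $w_T=0$ and $w_l=|g_l|/\theta_l'(|\beta_l|)$ for $l\notin T$.*

(d) *For every $j\in N(T)$,*

$$\gamma\,\delta_j|g_j|\le\kappa^2\sum_{l\in N(T)\setminus\{j\}}\delta_l|g_l|. \tag{8}$$

*Proof* Part (a) follows from $z\in Q_T$ and (3).

By downward closure, $-\beta_je_j$ is a feasible direction for every $j$. Hence $g_j\beta_j\le0$. If $j\in T$, the direction $\beta_je_j$ is also feasible and $\beta_j\ne0$, so $g_j=0$. This proves (b).

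By (b), for each $l\notin T$ there is $s_l\in\{-1,1\}$ with $s_l\beta_l=|\beta_l|$ and $s_lg_l=-|g_l|$. Given $u\in Q_T$, define for $t\in[0,1]$

$$\beta_T(t)=\beta_T,\qquad\beta_l(t)=s_l\,\theta_l^{-1}\big((1-t)z_l+tu_l\big)\quad(l\notin T). \tag{9}$$

Then $\beta(0)=\beta$ and $\rho(\beta(t))=(1-t)z+tu\in Q$. The right derivative $\beta'(0)$ is therefore tangent to $C_\delta$, and

$$0\le g^\top\beta'(0)=-w^\top(u-z).$$

This proves (c).

For $j\in T$, inequality (8) follows from (b). Let $j\in N(T)\setminus T$. Write $z$ as a convex combination, with positive weights, of vertices of $Q_T$. These are vertices of $Q$, and by (c) they all maximize $w^\top u$ on $Q_T$. Since $z_j<1$, one of them, say $v$, has $v_j<1$ and hence $v_j\le1-\gamma$. Now $\chi^{T\cup\{j\}}\in Q_T$, and $v\in\mathbb R^{N(T)}$ by tightness. Therefore

$$w_j=w^\top\chi^{T\cup\{j\}}\le w^\top v\le(1-\gamma)w_j+\sum_{l\in N(T)\setminus\{j\}}w_l .$$

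By (5) and (b), $\delta_l|g_l|/\kappa\le w_l\le\kappa\delta_l|g_l|$ for all $l$. This gives (8). □

Inequality (8) says that none of the products $\delta_j|g_j|$ with $j\in N(T)$ can be much larger than all the others. In Example 2 the two products balance. Grading will rule out such a balance.

*Remark 2* With $Q=Q^*$, one would work in the variables $(\beta,z,y)$, subject to $\rho(\beta)\le z\le\mathbf 1$ and (4). For capped-$\ell_1$ functions these are piecewise linear difference-of-convex constraints; see [16] for the computation of B-stationary points of difference-of-convex programs. Proposition 4 also holds for the $\beta$-part of a B-stationary point of this formulation. The directions used for (b) remain feasible with $(z,y)$ fixed. The curve (9) remains feasible when $(z,y)$ moves linearly to a solution $(u,y')$ of (4). Consequently Theorems 1 and 2 apply to this formulation too. □

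The passage from $C$ to $C_\delta$ is simpler.

**Proposition 5** *Let $Q$ be tight and let $\beta$ be B-stationary on $C$, with support $S$. If $|\beta_j|>\delta_j$ for all $j\in S$, then $\beta$ is B-stationary on $C_\delta$.*

*Proof* Every point of $C_\delta$ near $\beta$ is saturated on $S$, so it belongs to $\mathbb R^{N(S)}$ by (3). The tangent cone lies in the same subspace, which is orthogonal to $\nabla f(\beta)$ by (1). □

## 6 Convergence and exactness of B-stationary solutions

The set of B-stationary points on $C$ need not be closed; see [14] for a related difficulty with rank constraints. This limits what any approximation can achieve.

*Example 4* Consider $|\beta_1|_0+|\beta_2|_0\le1$ and $f(\beta)=\phi(\beta_1)-\beta_2$, where $\phi(t)=e^{-1/t^2}\sin^2(1/t)$ and $\phi(0)=0$. The points $x^i=(1/(i\pi),0)$ are strict local minimizers on $C$.

Let $C_k$ be any closed sets converging to $C$ in the Painlevé–Kuratowski sense. For fixed $i$, minimize $f$ over the intersection of $C_k$ with a sufficiently small closed ball about $x^i$. The minimizers converge to $x^i$, so they are eventually local minimizers on $C_k$. A diagonal selection gives local minimizers on $C_k$ converging to the origin, which is not B-stationary on $C$. □

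Some condition beyond smoothness is therefore unavoidable. Let $\bar\beta\in C$ have support $S$, and suppose that $\nabla_Sf(\bar\beta)=0$. Partition $N(S)\setminus S$ into

$$G=\{j\in N(S)\mid\partial_jf(\bar\beta)\ne0\},\qquad D=N(S)\setminus(S\cup G).$$

By (1), $\bar\beta$ is B-stationary exactly when $G=\emptyset$. Our conditions concern the degenerate indices, which form $D$. Define

$$W=\{\beta\in\mathbb R^{N(S)}\mid\nabla_Sf(\beta)=0,\ \ \beta_j\,\partial_jf(\beta)\le0\ \text{for all }j\in D\}.$$

We say that $f$ is *regular at $\bar\beta$* if there is $c\ge0$ such that, for all $\beta\in W$ near $\bar\beta$,

**(H1)** $\|\nabla_Df(\beta)\|\le c\|\beta_G\|$;

**(H2)** $\beta_G=0$ implies $\beta_D=0$.

These conditions involve neither the surrogates nor an approximating sequence. They do not presuppose B-stationarity: by the next result, they hold at the nonstationary limits in Examples 1–3.

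**Proposition 6** *The function $f$ is regular at $\bar\beta$ in each of the following cases.*

(a) *$D=\emptyset$.*

(b) *The function $f$ is twice continuously differentiable near $\bar\beta$, and its Hessian $H$ at $\bar\beta$ has $H_{SS}$ nonsingular and $H_{DD}-H_{DS}H_{SS}^{-1}H_{SD}$ positive definite.*

(c) *The function $f$ is convex with Lipschitz gradient, and $\bar\beta$ is its only minimizer on $\mathbb R^{S\cup D}$. The last requirement is automatic if $f$ is strictly convex.*

*Moreover, (H1) holds for every convex $f$ with Lipschitz gradient.*

*Proof* Case (a) is immediate.

For (b), it suffices to show that $\|\beta-\bar\beta\|\le c'\|\beta_G\|$ on $W$ near $\bar\beta$ for some $c'$, because $\nabla f$ is locally Lipschitz and $\nabla_Df(\bar\beta)=0$. If this fails, there are $\beta^\nu\in W\setminus\{\bar\beta\}$ converging to $\bar\beta$ with $\|\beta^\nu_G\|/\|\beta^\nu-\bar\beta\|\to0$. Let $d$ be an accumulation point of the normalized differences. Then $d$ is a unit vector in $\mathbb R^{S\cup D}$ satisfying

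$$(Hd)_S=0,\qquad d_j(Hd)_j\le0\quad(j\in D).$$

Eliminating $d_S$ and summing gives $d_D^\top(H_{DD}-H_{DS}H_{SS}^{-1}H_{SD})d_D\le0$. Thus $d_D=0$ and then $d_S=0$, a contradiction.

Finally, a convex function with $L$-Lipschitz gradient satisfies [15, Theorem 2.1.5]

$$\|\nabla f(x)-\nabla f(x')\|^2\le L\,(\nabla f(x)-\nabla f(x'))^\top(x-x'). \tag{10}$$

Let $\beta\in W$ and $h=\nabla f(\beta)-\nabla f(\bar\beta)$. Since $h_S=0$ and $h_D^\top\beta_D\le0$, inequality (10) gives $\|h\|^2\le Lh_G^\top\beta_G$. Hence $\|h\|\le L\|\beta_G\|$, which implies (H1). If $\beta_G=0$, then $h=0$, so $\beta$ minimizes $f$ on $\mathbb R^{S\cup D}$. Under (c) this forces $\beta=\bar\beta$, proving (H2). □

We can now prove the main result.

**Theorem 1** *Let $(A,b)$ be arbitrary with $Z\neq\emptyset$, and let $Q$ be a tight relaxation. Let $\delta^k$ be $\eta_k$-graded with $\eta_k\to0$, and let the surrogates satisfy (5) with a fixed $\kappa$. Suppose that $\beta^k$ is B-stationary on $C_{\delta^k}$ and $\beta^k\to\bar\beta$. Put $S=\operatorname{supp}(\bar\beta)$. Then $\bar\beta\in C$ and $\nabla_Sf(\bar\beta)=0$. Furthermore:*

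(a) *If (H1) holds, then $\bar\beta$ is M-stationary.*

(b) *If $f$ is regular at $\bar\beta$, then $\bar\beta$ is B-stationary on $C$. In addition, for all large $k$, the point $\beta^k$ has support $S$, belongs to $C$, and is B-stationary on $C$.*

*Proof* Let $T_k$ be the saturated set of $\beta^k$, and put $g^k=\nabla f(\beta^k)$. For large $k$ we have $S\subseteq T_k$. Proposition 4(a),(b) then gives $S\in\Delta$, $g_S^k=0$ and $N(T_k)\subseteq N(S)$. This proves the first assertions and shows that $\beta^k\in W$.

Assume (H1). We claim that

$$G\cap N(T_k)=\emptyset\quad\text{for all large }k. \tag{11}$$

Otherwise, pass to a subsequence on which $T_k$ equals a fixed set $T$ with $G\cap N(T)\ne\emptyset$. Let $j$ be the least element of this intersection.

For $l\in G$ and large $k$, we have $g_l^k\ne0$. Hence $l\notin T$, that is, $|\beta_l^k|<\delta_l^k$. Also $\beta_l^k=0$ unless $l\in N(T)$. By the choice of $j$ and (7),

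$$\|\beta_G^k\|\le\sum_{l\ge j}\delta_l^k\le2\delta_j^k .$$

Condition (H1) now yields $\|g_D^k\|\le2c\,\delta_j^k$.

In the sum in (8), the indices in $S$ contribute nothing, and those in $G$ exceed $j$. Using (7) again, we obtain

$$\gamma\,\delta_j^k|g_j^k|\le\kappa^2\Big(\|g^k\|\sum_{l>j}\delta_l^k+\|g_D^k\|\sum_{l\in D}\delta_l^k\Big)\le\kappa^2\eta_k\,\delta_j^k\big(2\|g^k\|+4c\big).$$

Dividing by $\delta_j^k$ shows that $g_j^k\to0$, contrary to $j\in G$. This proves (11).

For large $k$, every maximal member of $\Delta$ containing $T_k$ is a subset of $N(T_k)\subseteq S\cup D$. The gradient at $\bar\beta$ vanishes on $S\cup D$, so (a) follows.

Now assume (H2) as well. By (11) and Proposition 4(a), $\beta_G^k=0$ for large $k$. Hence $\beta_D^k=0$, and so $\operatorname{supp}(\beta^k)=T_k=S$. Equation (11) becomes $G=\emptyset$, which means that $\bar\beta$ is B-stationary. Finally, (H1) gives $g_D^k=0$. Thus $g^k$ vanishes on $N(S)=S\cup D$, and $\beta^k$ is B-stationary on $C$ by (1). □

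For two broad classes of objectives, nothing has to be checked at the limit.

**Corollary 1** *In the setting of Theorem 1, every limit $\bar\beta$ is B-stationary on $C$ in either of the following cases.*

(a) *$f(\beta)=f_0(\beta)-a^\top\beta$, where $\nabla f_0$ is locally Lipschitz and $a$ lies outside a null set depending only on $f_0$.*

(b) *$f(\beta)=\frac12\|X\beta-y\|^2$, where any $\min(q,n)$ columns of $X\in\mathbb R^{q\times n}$ are linearly independent and $y$ is arbitrary.*

*Proof* (a) If $j\in D$, then $a_{S\cup\{j\}}$ belongs to $\nabla_{S\cup\{j\}}f_0(\mathbb R^S)$. This is a locally Lipschitz image of an $|S|$-dimensional space in $\mathbb R^{|S|+1}$, so it is a null set. There are finitely many pairs $(S,j)$. Hence, for almost every $a$, Proposition 6(a) applies at every possible limit.

(b) If $X\bar\beta=y$, the whole gradient vanishes. Otherwise the columns indexed by $S\cup D$ are orthogonal to the nonzero residual. There are then fewer than $q$ of them, so they are independent and Proposition 6(c) applies. □

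The argument for (a) is of a standard kind; compare the genericity results for cardinality constraints in [12]. The next examples examine the hypotheses of Theorem 1. All of them use $Q=P$, which is tight by Proposition 2(b).

*Example 5 (neither half of regularity can be dropped)* Impose $|\beta_1|_0+|\beta_2|_0\le1$ and use graded capped-$\ell_1$ surrogates. For $f=-\beta_2$, the local minimizers $(2\delta_1,0)$ converge to the origin, which is not B-stationary. Condition (H1) holds there.

Now add a free variable and take $f=-(\beta_3-1)\beta_1-(2-\beta_3)\beta_2$. Put $t=\delta_1\delta_2/(\delta_1+\delta_2)$. At $(t,t,1+t/\delta_1)$ the constraint binds and $-\nabla f=t(1/\delta_1,1/\delta_2,0)$, so this point is B-stationary. Its limit $e_3$ has $D=\{1\}$ and $G=\{2\}$, and is not B-stationary. Condition (H2) holds because $\beta_1=\beta_2$ on $W$. □

*Example 6 (bounded ratios of widths are insufficient)* In $\mathbb R^3$, impose $|\beta_i|_0+|\beta_j|_0\le1$ for all $i<j$ and use capped-$\ell_1$ surrogates. Suppose that $\delta^k\to0$ and $\delta^k/\|\delta^k\|\to\omega>0$. Let $f=\frac12\|\beta-a\|^2$ with $a_j=1/\omega_j$. At $\beta^k=\delta^k/2$, the ratios of the numbers $-\delta_j^k\partial_jf(\beta^k)$ tend to one. For large $k$, their vector is thus a positive combination of the three constraint normals $e_i+e_j$. Hence $\beta^k$ is a local minimizer, although its limit is not B-stationary. □

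*Example 2 (cont.)* The lower bound in (5) excludes the SCAD and minimax concave (MCP) surrogates of [11], for which $\theta_j'(\delta_j)=0$. The theorem is false for them, whatever the widths. Along the arc $\theta_1(\beta_1)+\theta_2(\beta_2)=1$ with $0<\beta_j<\delta_j<1$, the difference

$$\frac{1-\beta_1}{\theta_1'(\beta_1)}-\frac{1-\beta_2}{\theta_2'(\beta_2)}$$

tends to $+\infty$ at one end and to $-\infty$ at the other. At a zero of this difference, $-\nabla f$ is a positive multiple of the constraint gradient. These B-stationary points converge to the origin. □

### 6.1 The case of a convex objective

For convex objectives, no passage to the limit is needed. Suppose that $f$ is convex with $L$-Lipschitz gradient and that it has a minimizer $x(T)$ on $\mathbb R^T$ for each $T\in\Delta$.

Let $\mu$ and $M$ be the least and greatest of the nonzero numbers $|\partial_jf(x(T))|$, over all $j$ and $T\in\Delta$. Let $\xi$ be the least of the nonzero numbers $|x_j(T)|$. A constant whose defining list is empty is set to one.

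**Theorem 2** *Let $f$ be as above, let $Q$ be tight, and let $\delta$ be $\eta$-graded with*

$$\eta<\frac{\gamma\mu}{\kappa^2(2M+6L)}. \tag{12}$$

(a) *If $\beta$ is B-stationary on $C_\delta$ and $T=T(\beta)$, then both $\beta$ and the point $x(T)\in C$ minimize $f$ on $\mathbb R^{N(T)}$.*

(b) *If, in addition, $f$ is strictly convex and $\eta<\xi$, then $C_\delta$ and $C$ have exactly the same B-stationary points.*

*Conversely, if a relaxation $Q$ is not tight, there is $a\in\{0,1\}^n$ such that $\frac12\|\beta-a\|^2$ has a local minimizer on $C_\delta$ outside $C$ for every $\delta\in(0,1)^n$.*

*Proof* (a) Put $g=\nabla f(\beta)$, $\bar g=\nabla f(x(T))$ and $h=g-\bar g$. The set $J=\{l\in N(T)\mid\bar g_l\ne0\}$ is disjoint from $T$. By Proposition 4, $\beta\in\mathbb R^{N(T)}$, $h_T=0$, and $h_l\beta_l\le0$ for $l\in N(T)\setminus(T\cup J)$. Thus (10) gives $\|h\|\le L\|\beta_J\|$.

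Suppose that $J\ne\emptyset$, and let $j=\min J$. By (7), $\|h\|\le2L\delta_j$. It follows that $|g_j|\ge\mu-2L\eta$ and

$$\sum_{l\in N(T)\setminus\{j\}}\delta_l|g_l|\le M\sum_{l>j}\delta_l+\|h\|\sum_l\delta_l\le\eta\delta_j(2M+4L).$$

Substitution in (8) yields $\gamma(\mu-2L\eta)\le\kappa^2\eta(2M+4L)$. Since $\gamma\le1\le\kappa$, this contradicts (12). Therefore $J=\emptyset$ and $h=0$. Both gradients vanish on $N(T)$, which proves (a).

(b) Let $\beta$ be B-stationary on $C_\delta$. Part (a) and strict convexity give $\beta=x(T)$. Its support is exactly $T$, because its entries in $T$ are saturated. By (1), it is B-stationary on $C$.

In the other direction, a B-stationary point on $C$ with support $S$ equals $x(S)$. Its nonzero entries have magnitude at least $\xi>\eta\ge\max_j\delta_j$, so Proposition 5 applies.

For the final assertion, choose $T\in\Delta$ and $j\notin N(T)$ such that $\alpha=\max\{z_j\mid z\in Q_T\}$ is positive. We have $\alpha<1$, since $\chi^{T\cup\{j\}}\notin Q$. Put $a=\chi^{T\cup\{j\}}$ and $t=\theta_j^{-1}(\alpha)\in(0,1)$. By downward closure, $\chi^T+te_j$ belongs to $C_\delta$, and it does not belong to $C$. Every nearby $\beta\in C_\delta$ is saturated on $T$, so $|\beta_j|\le t$ and $\|\beta-a\|\ge1-t$. Equality holds at $\chi^T+te_j$, which is therefore a local minimizer. □

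*Example 2 (cont.)* With capped-$\ell_1$ surrogates, all the constants above equal one, and (12) reads $\eta<1/8$. For $\delta=(0.1,0.01)$, the only B-stationary points on $C_\delta$ are the true solutions $(1,0)$ and $(0,1)$. □

### 6.2 The case of an integral relaxation

Graded widths span a range that is exponential in $n$, and we make no claim about their numerical efficiency. If the relaxation is integral and local minimizers are available, the curvature of the MCP surrogate can replace both the grading and (H1). Such a use of concavity is familiar from the lower bound theory for nonconvex penalties [7]. Here we combine it with an average over vertices.

**Theorem 3** *Let $Q=\operatorname{conv}\{\chi^S\mid S\in\Delta\}$ and $r=\max_{S\in\Delta}|S|$. In (6), use a common width $\tau>0$ and $\theta_j(t)=1-(1-t/\tau)^2$. If $\nabla f$ is $L$-Lipschitz, then every local minimizer $\beta$ on $C_\delta$ satisfies*

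$$\sum_{j\in F}|\partial_jf(\beta)|\le Lr\tau\qquad\text{whenever }T(\beta)\subseteq F\in\Delta. \tag{13}$$

*As $\tau\downarrow0$, every limit of such points is M-stationary. It is B-stationary on $C$ if (H2) holds there.*

*Proof* Parts (a)–(c) of Proposition 4 remain valid, because their proofs need only $\theta_j'>0$ on $[0,\delta_j)$ in place of (5). We use the notation of that proposition. The inverse surrogate $\psi(s)=\tau(1-\sqrt{1-s})$ satisfies

$$\psi'(s)^2=\frac{\tau^2}{4(1-s)},\qquad\psi''(s)=\frac{\psi'(s)}{2(1-s)}.$$

Write $z=\sum_v\lambda_vv$ as a convex combination of vertices of $Q_T$ with positive weights. Each $v$ is binary and satisfies $w^\top(v-z)=0$. Along the curve (9) with $u=v$, local minimality gives, for small $t>0$,

$$\begin{aligned}0&\le g^\top(\beta(t)-\beta)+\frac L2\|\beta(t)-\beta\|^2\\&=\frac{t^2}{4}\sum_{l\notin T}\Big(\frac{L\tau^2}{2}-w_l\Big)\frac{(v_l-z_l)^2}{1-z_l}+o(t^2).\end{aligned}$$

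The last sum is therefore nonnegative for each $v$. Since $\sum_v\lambda_v(v_l-z_l)^2=z_l(1-z_l)$, averaging yields

$$w^\top z\le\frac{L\tau^2}{2}\sum_{l\notin T}z_l\le\frac{Lr\tau^2}{2}.$$

Also $w_l\ge\tau|g_l|/2$ for all $l$, and $w^\top\chi^F\le w^\top z$ whenever $T\subseteq F\in\Delta$. This proves (13).

Along a convergent sequence with $\tau\downarrow0$, apply (13) with $F=T_k\cup\{j\}$ for $j\in N(T_k)$. This gives (11) directly. The proof of Theorem 1 derives M-stationarity of the limit from (11), and B-stationarity from (11) and (H2), without further use of (H1). □

## References

1. Balas, E., Ceria, S., Cornuéjols, G.: A lift-and-project cutting plane algorithm for mixed 0–1 programs. Math. Program. **58**, 295–324 (1993)
2. Bian, W., Chen, X.: A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. SIAM J. Numer. Anal. **58**, 858–883 (2020)
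3. Bien, J., Taylor, J., Tibshirani, R.: A lasso for hierarchical interactions. Ann. Stat. **41**, 1111–1141 (2013)
4. Birgin, E.G., Martínez, J.M.: A telescopic method with guaranteed B-stationarity for partitioned cardinality and complementarity constraints. arXiv:2611.00897 (2026)
5. Burdakov, O.P., Kanzow, C., Schwartz, A.: Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. SIAM J. Optim. **26**, 397–425 (2016)
6. Charnes, A.: Optimality and degeneracy in linear programming. Econometrica **20**, 160–170 (1952)
7. Chen, X., Xu, F., Ye, Y.: Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. SIAM J. Sci. Comput. **32**, 2832–2852 (2010)
8. Cui, Y., Liu, J., Pang, J.S.: The minimization of piecewise functions: pseudo stationarity. J. Convex Anal. **30**, 793–834 (2023)
9. Davarnia, D., Hooker, J.N.: Consistency for 0–1 programming. arXiv:1812.02215 (2018)
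10. Dong, H.: On integer and MPCC representability of affine sparsity. Oper. Res. Lett. **47**, 208–212 (2019)
11. Dong, H., Ahn, M., Pang, J.S.: Structural properties of affine sparsity constraints. Math. Program. Ser. B **176**, 95–135 (2019)
12. Lämmel, S., Shikhman, V.: On nondegenerate M-stationary points for sparsity constrained nonlinear optimization. J. Glob. Optim. **82**, 219–242 (2022)
13. Le Thi, H.A., Pham Dinh, T., Le, H.M., Vo, X.T.: DC approximation approaches for sparse optimization. Eur. J. Oper. Res. **244**, 26–46 (2015)
14. Levin, E., Kileel, J., Boumal, N.: Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. Math. Program. **199**, 831–864 (2023)
15. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
16. Pang, J.S., Razaviyayn, M., Alvarado, A.: Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. **42**, 95–118 (2017)
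17. Yagishita, S., Gotoh, J.: Exact penalization at d-stationary points of cardinality- or rank-constrained problem. arXiv:2209.02315 (2022)
18. Zheng, K., Liu, J., Wang, Y., Pang, J.S.: Solving constrained affine Heaviside composite optimization problems by a progressive IP approach. arXiv:2605.06020 (2026)
19. Zheng, X., Sun, X., Li, D., Sun, J.: Successive convex approximations to cardinality-constrained convex programs: a piecewise-linear DC approach. Comput. Optim. Appl. **59**, 379–397 (2014)
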